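\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dx}{\Delta x}
\newcommand{\dV}{\Delta V}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Sharp conditions on the relaxation parameters of an interior point SQP-type method for analytic log-determinant semi-infinite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The interior point SQP-type method of Okuno and Fukushima solves its $r$-th semi-infinite quadratic subproblem up to a constraint violation $\gamma_r$. For geometrically decreasing $\gamma_r$, its weak* accumulation points are known to be Karush-Kuhn-Tucker (KKT) points, provided that the iterates and penalty parameters are bounded and the coefficient matrices are bounded and uniformly positive definite. Under the same assumptions, we ask which sequences $\gamma_r\to0$ force the primal iterates to converge on every problem with real analytic data. We prove that a nonincreasing sequence does so if and only if $\sum_r\sqrt{\gamma_r}<\infty$. Monotonicity is essential: a sequence does so in every order if and only if $\sum_r\gamma_r^p<\infty$ for all $p>0$. The second lower bound comes from a polynomial in three variables on which the gradient method, with a short constant step and absolutely summable errors, has bounded iterates that do not converge. This cannot happen in two variables.
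\end{abstract}

\section{Introduction}
The subject of this paper is the log-determinant semi-infinite program (SIPLOG)
\begin{equation}\label{siplog}
\begin{array}{ll}
\text{Minimize}&\phi(x):=f(x)-\mu\log\det F(x)\\[2pt]
\text{subject to}&g(x,\tau)\le0\ \ (\tau\in T),\qquad F(x)\in S^m_{++},\qquad Gx=h.
\end{array}
\end{equation}
Here $x\in\R^n$, $\mu>0$, the index set $T$ is compact, and $F(x)=F_0+\sum_ix_iF_i$ with $F_i\in S^m$. Each $g(\cdot,\tau)$ is convex, while $f$ may be nonconvex. Slater's condition is assumed.

Okuno and Fukushima \cite{OF} solve \eqref{siplog} by an interior point sequential quadratic programming (SQP) method. Its subproblems have infinitely many constraints. At iteration $r$ the method therefore accepts the solution of a finite relaxation, as long as no omitted constraint is violated by more than a relaxation parameter $\gamma_r$. In return, the line search lets the merit function increase by $O(\gamma_r)$. For geometrically decreasing $\gamma_r$, and under Assumptions~A and~B recalled in Section~\ref{sec:conv}, every weak* accumulation point is a KKT point \cite[Theorem~3.1]{OF}.

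One would like to improve this theorem in two ways. The iterates should converge, and $\gamma_r$ should be allowed to decrease slowly, since accurate subproblem solutions are expensive. We determine how far both can be achieved for real analytic data. Some such hypothesis is needed, because even exact gradient descent can fail to converge on a $C^\infty$ function \cite{AMA}.

Call a positive sequence $\gamma_r\to0$ a \emph{schedule}. Call it \emph{safe} if the primal iterates converge in every run that satisfies Assumptions~A and~B, on every problem with analytic data. We prove the following.
\begin{enumerate}
\item \emph{A nonincreasing schedule is safe if and only if $\sum_r\sqrt{\gamma_r}<\infty$.} When the sum diverges, the method fails on a nonconvex problem with $n=m=2$ and quadratic $f$. It does so with an ordinary grid search for violated indices, from a dense $G_\delta$ set of starting points in an annulus.
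\item \emph{All rearrangements of a schedule are safe if and only if $\sum_r\gamma_r^p<\infty$ for every $p>0$.} The counterexample has $n=4$, a nonconvex polynomial $f$ and constant $F$. Its indices are chosen adversarially among the nearly most violated ones.
\end{enumerate}
Thus the geometric schedule of \cite{OF} is safe in any order. The schedule $(r+1)^{-q}$ is safe exactly for $q>2$, yet it has an unsafe rearrangement for every $q>0$.

The second result has a consequence outside semi-infinite programming. For a smooth convex function with a minimizer, the gradient method with a short constant step converges under absolutely summable errors \cite{CW}. We show that bounded iterates need not converge for a nonconvex polynomial in three variables. Indeed, for each $p>0$ there is such a polynomial for which the errors lie in $\ell^p$. We know of no earlier example of this kind with an analytic objective.

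Convergence proofs based on the \L ojasiewicz inequality were developed for descent methods in \cite{AMA,ABS}. Bolte and Pauwels \cite{BP16} extended them to several SQP methods with finitely many constraints, whose subproblems majorize a merit function and are solved exactly. Frankel, Garrigos and Peypouquet \cite{FGP} allow summable errors in the subgradient estimate but retain monotone descent. The work closest to our sufficiency proof is that of Huang and Tak\'a\v c \cite{HT} in continuous time and of Li, Milzarek and Qiu \cite{LMQ} in discrete time. They add the tail sum of the errors to the objective and impose conditions on that tail. We borrow this device. What we add is its application to a line search SQP method with a semi-infinite penalty, and the matching counterexamples. For errors that do not vanish, see \cite{BLMP}. The examples of nonconvergence in \cite{BP22,RZ} use functions that are not analytic.

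Section~\ref{sec:alg} recalls the method. Section~\ref{sec:conv} proves the sufficient conditions, and Section~\ref{sec:ex} shows that they are necessary. Section~\ref{sec:end} states what remains open.

\subsection*{Notations}
We write $S^m$ and $S^m_{++}$ for the symmetric and the symmetric positive definite matrices of order $m$, with inner product $X\bullet Y={\rm Tr}(XY)$ and norm $\|\cdot\|_F$. The cone of finite nonnegative Borel measures on $T$ is $\M_+(T)$, and $\|y\|=y(T)$. The constraint violation is $\theta(x):=\max_{\tau\in T}\max(g(x,\tau),0)$. The letters $c$ and $C$ stand for positive constants that do not depend on the iteration and may change from line to line.

\section{KKT conditions and the interior point SQP-type method}\label{sec:alg}
This section restates material from \cite{OF}. A KKT point of \eqref{siplog} is a quadruple $(x,y,z,V)$ with $y\in\M_+(T)$ and $F(x),V\in S^m_{++}$ such that
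\begin{gather*}
\nabla f(x)-(F_i\bullet V)_{i=1}^n+\int_T\nabla_xg(x,\tau)\,dy(\tau)+G^\top z=0,\qquad F(x)V=\mu I,\\
\theta(x)=0,\qquad \int_Tg(x,\tau)\,dy(\tau)=0,\qquad Gx=h.
\end{gather*}

\subsection{Search direction}
Given $x$, $B\in S^n_{++}$ and $\gamma>0$, the method finds $\dx$, a finitely supported $y^+\in\M_+(T)$ and a vector $z^+$ with
\begin{equation}\label{sub}
\begin{aligned}
&\nabla\phi(x)+B\dx+\int_T\nabla_xg(x,\tau)\,dy^+(\tau)+G^\top z^+=0,\qquad G(x+\dx)=h,\\
&g(x,\tau)+\nabla_xg(x,\tau)^\top\dx=0\quad(\tau\in{\rm supp}(y^+)),\\
&g(x,\tau)+\nabla_xg(x,\tau)^\top\dx\le\gamma\quad(\tau\in T).
\end{aligned}
\end{equation}
The \emph{exchange method} computes such a triple. It starts from a finite set $T_0\subset T$ and minimizes $\nabla\phi(x)^\top\dx+\frac12\dx^\top B\dx$ subject to the equalities and the linearized inequalities in the current set. It then drops the indices with zero multiplier, adds any index violated by more than $\gamma$, and repeats until there is none. If $Gx=h$, then \eqref{sub} gives
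\begin{equation}\label{slope}
\nabla\phi(x)^\top\dx=-\dx^\top B\dx+\int_Tg(x,\tau)\,dy^+(\tau).
\end{equation}

With $F=F(x)$, the dual direction is
\begin{equation}\label{dV}
\dV=\mu F^{-1}-V-\mathcal S_{F,V}\Big(\sum_i\dx_iF_i\Big).
\end{equation}
The HRVW/KSH/M direction has $\mathcal S_{F,V}(Z)=\frac12(F^{-1}ZV+VZF^{-1})$. The NT direction has $\mathcal S_{F,V}(Z)=W^{-1}ZW^{-1}$, where $W=F^{1/2}(F^{1/2}VF^{1/2})^{-1/2}F^{1/2}$. We consider only these two choices.

\subsection{Step size}
The merit function is $\Phi_\rho(x,V)=\chi_\rho(x)+\nu\psi(x,V)$, where
\[
\chi_\rho(x)=\phi(x)+\rho\theta(x)+\rho\|Gx-h\|_1,\qquad \psi(x,V)=F(x)\bullet V-\mu\log\det F(x)V.
\]
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $F(x)V/\mu$, put $\psi_{\min}=m\mu(1-\log\mu)$, and let $\psi'$ be the derivative of $\psi$ along $(\dx,\dV)$. The proofs of \cite[Lemmas~1 and~2]{OF} give
\begin{equation}\label{psi}
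\psi-\psi_{\min}=\mu\sum_i(\lambda_i-1-\log\lambda_i),\qquad -\psi'=\mu\sum_i\frac{(\lambda_i-1)^2}{\lambda_i}.
\end{equation}
Since $\log\lambda\ge1-1/\lambda$, we have $0\le\psi-\psi_{\min}\le-\psi'$.

The algorithm below is that of \cite{OF}, with a prescribed schedule in place of the geometric one.

\begin{center}\underline{Algorithm 1}\end{center}
\begin{description}
\item[Step 0:] Take $(x^0,y^0,z^0,V_0)$ with $F(x^0),V_0\in S^m_{++}$, parameters $\alpha,\beta,\sigma\in(0,1)$ and $\delta,\nu,\rho_0>0$, and $r:=0$.
\item[Step 1:] Stop if $(x^r,y^r,z^r,V_r)$ is a KKT point.
\item[Step 2:] Select $B_r\in S^n_{++}$. Obtain $(\dx^r,y^{r+1},z^{r+1})$ from \eqref{sub} with $(x,B,\gamma)=(x^r,B_r,\gamma_r)$, and $\dV_r$ from \eqref{dV}.
\item[Step 3:] Let $M_r:=\max(\|y^{r+1}\|,\|z^{r+1}\|_\infty)$. Put $\rho_{r+1}:=\rho_r$ if $\rho_r>M_r$, and $\rho_{r+1}:=M_r+\delta$ otherwise.
\item[Step 4:] Let $\bar s_r$ be the largest $s\le1$ with $F(x^r+s\dx^r)\succeq(1-\sigma)F(x^r)$ and $V_r+s\dV_r\succeq(1-\sigma)V_r$. With $D_r:=(\dx^r)^\top B_r\dx^r-\nu\psi'$, let $s_r$ be the first $s$ among $\bar s_r,\beta\bar s_r,\beta^2\bar s_r,\dots$ such that
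\begin{equation}\label{armijo}
\Phi_{\rho_{r+1}}(x^r+s\dx^r,V_r+s\dV_r)\le\Phi_{\rho_{r+1}}(x^r,V_r)-\alpha sD_r+s\rho_{r+1}\gamma_r.
\end{equation}
\item[Step 5:] Put $(x^{r+1},V_{r+1}):=(x^r,V_r)+s_r(\dx^r,\dV_r)$, increase $r$, and go to Step~1.
\end{description}
A \emph{run} is an infinite sequence generated in this way.

\section{Convergence analysis of Algorithm 1}\label{sec:conv}
The first two assumptions are those of \cite{OF}. The third specifies what we mean by analytic data.
\begin{description}
\item[Assumption A:] Each $\dV_r$ is the HRVW/KSH/M or NT direction, $\{\rho_r\}$ and $\{x^r\}$ are bounded, and $Gx^0=h$.
\item[Assumption B:] The eigenvalues of all $B_r$ lie in one compact subset of $(0,\infty)$.
\item[Assumption C:] $T$ is a compact subanalytic subset of a Euclidean space, $f$ is real analytic, and $g$ is real analytic on a neighborhood of $\R^n\times T$.
\end{description}
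Every compact semialgebraic index set is allowed.

Each change of $\rho_r$ is an increase by at least $\delta$. Under Assumption~A, $\rho_r$ is therefore equal to a constant $\rho$ for large $r$. In this section we consider only such $r$, and write
\[
\chi:=\chi_\rho,\quad \Phi_r:=\Phi_\rho(x^r,V_r),\quad \pi_r:=\rho\theta(x^r)-\int_Tg(x^r,\tau)\,dy^{r+1}(\tau),\quad E_r:=D_r+\pi_r.
\]
We have $Gx^r=h$ and $D_r\ge0$. Also $\pi_r\ge0$, because $\|y^{r+1}\|\le\rho$. The line search tests only for a decrease proportional to $D_r$. We first show that it achieves one proportional to $E_r$.

\begin{Prop}\label{prop:descent}
Suppose that Assumptions~A--C hold and $\sum_r\gamma_r<\infty$. Then $\{(x^r,V_r)\}$ lies in a compact subset of $\mathcal W:=\{(x,V)\mid F(x),V\in S^m_{++}\}$, and for large $r$,
\begin{equation}\label{descent}
\|\dx^r\|^2+\|\dV_r\|_F^2\le CD_r,\qquad \Phi_{r+1}\le\Phi_r-cE_r+\rho\gamma_r.
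\end{equation}
Moreover, $E_r\to0$ and $\Phi_r$ has a finite limit $\Phi_*$.
\end{Prop}
\begin{proof}
By \eqref{armijo}, $\Phi_r$ is bounded above. As $\{x^r\}$ is bounded and $\psi\ge\psi_{\min}$, the determinants $\det F(x^r)$ stay away from zero. As $\chi(x^r)$ is bounded below, $\psi(x^r,V_r)$ is bounded above. By \eqref{psi}, the eigenvalues of $F(x^r)V_r$ then stay in a compact subset of $(0,\infty)$. This proves the compactness claim.

It follows from \eqref{psi} that $\|\mu F(x^r)^{-1}-V_r\|_F^2\le-C\psi'$. With \eqref{dV} and Assumption~B, this gives the first inequality in \eqref{descent}.

The multipliers are bounded by $\rho$, so the first equation of \eqref{sub} shows that $\{\dx^r\}$ is bounded. Hence $\{\dV_r\}$ is bounded and $\bar s_r\ge c$. By the definition of $\bar s_r$, all trial points with $0\le s\le\bar s_r$ lie in one compact subset of $\mathcal W$. For these $s$, Taylor's theorem and the last line of \eqref{sub} give
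\[
\theta(x^r+s\dx^r)\le(1-s)\theta(x^r)+s\gamma_r+Cs^2\|\dx^r\|^2.
\]
Expanding $\phi$ and $\psi$ as well and using \eqref{slope}, we find $C_1>0$ such that
\begin{equation}\label{taylor}
\Phi_\rho(x^r+s\dx^r,V_r+s\dV_r)\le\Phi_r-s(D_r+\pi_r)+s\rho\gamma_r+C_1s^2D_r.
\end{equation}
Thus \eqref{armijo} holds whenever $s\le\min(\bar s_r,(1-\alpha)/C_1)$, and so $s_r\ge c$. At $s=s_r$, inequalities \eqref{armijo} and \eqref{taylor} give
\[
\Phi_{r+1}-\Phi_r-\rho\gamma_r\le-\alpha s_rD_r,\qquad
\Phi_{r+1}-\Phi_r-\rho\gamma_r\le-s_r\pi_r+C_1s_rD_r.
\]
Average them with weights $1-t$ and $t$, where $t=\alpha/(2\alpha+2C_1)$. The right side becomes $-s_r(\alpha D_r/2+t\pi_r)$, which proves the second inequality in \eqref{descent}.

Finally, $\Phi_r+\rho\sum_{i\ge r}\gamma_i$ is bounded below and decreases by at least $cE_r$ at each step. The last claims follow.
\end{proof}

We use the nonsmooth \L ojasiewicz inequality in the following form, where $\partial$ is the limiting subdifferential. At critical points it is \cite[Theorem~3.1]{BDL}. At other points it holds because nearby subgradients are bounded away from zero.

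\begin{Lem}\label{lem:BDL}
Let $\Psi:\R^n\to\R\cup\{+\infty\}$ be subanalytic, with a closed domain on which it is continuous. For each $\bar x$ in the domain there are $\kappa\in(0,1)$ and $C$ such that $|\Psi(x)-\Psi(\bar x)|^\kappa\le C\|\xi\|$ for all $x$ near $\bar x$ and all $\xi\in\partial\Psi(x)$.
\end{Lem}

The penalty function need not have a small subgradient at $x^r$. We therefore pass to a nearby proximal point, in the manner of \cite{DIL}.

\begin{Prop}\label{prop:loj}
Under the hypotheses of Proposition~\ref{prop:descent}, there is $\kappa\in(\frac12,1)$ such that $|\Phi_r-\Phi_*|^{2\kappa}\le CE_r$ for large $r$.
\end{Prop}
\begin{proof}
Regard $\chi$ as $+\infty$ off $\{Gx=h\}$. Since
\begin{equation}\label{psiE}
0\le\nu(\psi(x^r,V_r)-\psi_{\min})\le E_r,
\end{equation}
we have $\chi(x^r)\to\chi_*:=\Phi_*-\nu\psi_{\min}$. Hence $\chi=\chi_*$ on the compact set $\Omega$ of accumulation points of $\{x^r\}$.

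The maximum of an analytic function over a compact subanalytic set is subanalytic in the remaining variables \cite{BM}. So Lemma~\ref{lem:BDL} applies to $\chi$ restricted to a small closed ball about any point of $\Omega$. Take a finite cover of $\Omega$ and increase the exponent if necessary. We obtain $\kappa\in(\frac12,1)$ with
\begin{equation}\label{loj}
|\chi(x)-\chi_*|^\kappa\le C\|\xi\|\qquad(x\text{ near }\Omega,\ \xi\in\partial\chi(x)).
\end{equation}

Fix $b>0$ so that the closed balls of radius $b$ about the $x^r$ lie in one compact subset of $\{F(x)\in S^m_{++}\}$. Let $x$ be in the $r$-th ball, with $Gx=h$. From $\|y^{r+1}\|\le\rho$, Taylor's theorem and the first equation of \eqref{sub},
\begin{align}
\chi(x)&\ge\phi(x)+\int_Tg(x,\tau)\,dy^{r+1}(\tau)\notag\\
&\ge\chi(x^r)-\pi_r-(B_r\dx^r)^\top(x-x^r)-C_2\|x-x^r\|^2.\label{minorant}
\end{align}
Let $\tilde x^r$ minimize $\chi(x)+(C_2+1)\|x-x^r\|^2$ over that ball, and put $d=\|\tilde x^r-x^r\|$. Comparison with $x^r$ and \eqref{minorant} yield
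\[
(C_2+1)d^2\le\chi(x^r)-\chi(\tilde x^r)\le\pi_r+\|B_r\dx^r\|d+C_2d^2.
\]
Hence $d\le C\sqrt{E_r}$ and $0\le\chi(x^r)-\chi(\tilde x^r)\le CE_r$.

For large $r$, the point $\tilde x^r$ is therefore interior to the ball and close to $\Omega$, and $2(C_2+1)(x^r-\tilde x^r)\in\partial\chi(\tilde x^r)$. Now \eqref{loj} and \eqref{psiE} give $|\Phi_r-\Phi_*|\le CE_r^{1/(2\kappa)}+CE_r$. The claim follows because $E_r\to0$ and $2\kappa>1$.
\end{proof}

\begin{Lem}\label{lem:seq}
Let $A_r\to0$, $0\le E_r\to0$ and $\kappa\in(\frac12,1)$. Suppose that for large $r$,
\[
A_{r+1}\le A_r-cE_r+\rho\gamma_r,\qquad |A_r|^{2\kappa}\le CE_r.
\]
Then $\sum_r\sqrt{E_r}<\infty$ in each of the following cases:
\begin{enumerate}
\item $\{\gamma_r\}$ is nonincreasing and $\sum_r\sqrt{\gamma_r}<\infty$;
\item $\sum_r\gamma_r^{1-\kappa}<\infty$.
\end{enumerate}
\end{Lem}
\begin{proof}
1. Put $\Gamma_r=\rho\sum_{i\ge r}\gamma_i$ and $H_r=A_r+\Gamma_r$. For large $r$ we have $H_r-H_{r+1}\ge cE_r$, so $H_r$ decreases to zero. We claim that for large $N$,
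\begin{equation}\label{H2N}
H_{2N}\le2\Gamma_N+CN^{-1/(2\kappa-1)}.
\end{equation}
We may assume $H_{2N}>2\Gamma_N$. For $N\le r<2N$ we then have $H_r>2\Gamma_r$. Thus $A_r\ge H_r/2$ and $H_r-H_{r+1}\ge cH_r^{2\kappa}$. By convexity of $t^{1-2\kappa}$,
\[
H_{r+1}^{1-2\kappa}-H_r^{1-2\kappa}\ge(2\kappa-1)H_r^{-2\kappa}(H_r-H_{r+1})\ge c.
\]
Summing over these $r$ proves \eqref{H2N}. The Cauchy--Schwarz inequality now gives
\[
\sum_{2N\le r<4N}\sqrt{E_r}\le C\sqrt{NH_{2N}}\le C\sqrt{N\Gamma_N}+CN^{-(1-\kappa)/(2\kappa-1)}.
\]
Sum over $N=2^j$. The last terms form a convergent geometric series. Monotonicity gives $\Gamma_{2^j}\le\rho\sum_{i\ge j}2^i\gamma_{2^i}$, and hence
\[
\sum_j\sqrt{2^j\Gamma_{2^j}}\le\sqrt\rho\sum_j\sum_{i\ge j}2^{(j-i)/2}\,2^i\sqrt{\gamma_{2^i}}\le C\sum_i2^i\sqrt{\gamma_{2^i}}.
\]
This is finite by Cauchy's condensation test.

2. The function $S(t)={\rm sign}(t)|t|^{1-\kappa}$ is increasing, and $S(t+b)-S(t)\le2b^{1-\kappa}$ for $b\ge0$. Thus $S(A_{r+1})\le S(A_r-cE_r)+2(\rho\gamma_r)^{1-\kappa}$. If $E_r>0$, integration of $S'$ gives
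\[
S(A_r)-S(A_r-cE_r)\ge\frac{(1-\kappa)cE_r}{(|A_r|+cE_r)^\kappa}\ge c'\sqrt{E_r}
\]
for some $c'>0$. So for all large $r$,
\[
c'\sqrt{E_r}\le S(A_r)-S(A_{r+1})+2(\rho\gamma_r)^{1-\kappa}.
\]
The right side has bounded partial sums.
\end{proof}

\begin{Thm}\label{thm:conv}
Suppose that Assumptions~A--C hold and that either
\begin{enumerate}
\item $\{\gamma_r\}$ is nonincreasing and $\sum_r\sqrt{\gamma_r}<\infty$, or
\item $\sum_r\gamma_r^p<\infty$ for every $p>0$.
\end{enumerate}
Then $\sum_r(\|\dx^r\|+\|\dV_r\|_F)<\infty$, and $(x^r,V_r)$ converges to some $(x^*,V_*)$. For every weak* accumulation point $(y^*,z^*)$ of the multipliers, $(x^*,y^*,z^*,V_*)$ is a KKT point. If the KKT multipliers at $x^*$ are unique, the whole sequence $(x^r,y^r,z^r,V_r)$ converges weakly*.
\end{Thm}
\begin{proof}
In both cases $\sum_r\gamma_r<\infty$. Propositions~\ref{prop:descent} and~\ref{prop:loj} allow us to apply Lemma~\ref{lem:seq} with $A_r=\Phi_r-\Phi_*$. By \eqref{descent}, the directions are absolutely summable, so $(x^r,V_r)$ converges in $\mathcal W$.

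Since $D_r\to0$, \eqref{psi} gives $F(x^*)V_*=\mu I$. The functions $g(x^r,\cdot)$ and $\nabla_xg(x^r,\cdot)$ converge uniformly on $T$. Passing to the limit in \eqref{sub} gives the other KKT conditions. The last claim holds because the multipliers lie in a weak* sequentially compact set.
\end{proof}

\section{Counterexamples}\label{sec:ex}
Fix $\mu>0$ and any parameters of Algorithm~1 with $\alpha<\frac12$, for instance those of the experiments in \cite{OF}. Our examples have no equality constraints and use $B_r=I$ and $V_0=\mu I$. Either dual direction may be used. The following lemma disposes of the line search.

\begin{Lem}\label{lem:unit}
For each $m$ there is $\epsilon_0>0$ with the following property. Let $g$ be affine in $x$, let $F_0=I$, and let $\|\sum_ix_iF_i\|_F\le\epsilon_0\|x\|$ for all $x$. Let $\{x^r\}$ be a sequence with $\|x^r\|\le2$. Suppose that $\dx^r:=x^{r+1}-x^r$ satisfies \eqref{sub} at $x^r$ with $B=I$, $\gamma=\gamma_r$ and some $y^{r+1}$, and that
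\begin{equation}\label{upper}
\phi(x^{r+1})\le\phi(x^r)+\nabla\phi(x^r)^\top\dx^r+\tfrac14\|\dx^r\|^2.
\end{equation}
Then Algorithm~1, started at $(x^0,\mu I)$ with these directions, always takes $s_r=1$.
\end{Lem}
\begin{proof}
Since $\alpha<\frac12$, we have $\lambda-1-\log\lambda\ge\alpha(\lambda-1)^2/\lambda$ near $\lambda=1$. By \eqref{psi}, there is a compact neighborhood $\mathcal N\subset S^m_{++}\times S^m_{++}$ of $(F,V)=(I,\mu I)$ on which $\psi_{\min}-\psi\le\alpha\psi'$.

The operators $\mathcal S_{F,V}$ are bounded on $\mathcal N$. Put $V^+=V_r+\dV_r$. If $(F(x^r),V_r)\in\mathcal N$, then \eqref{dV} gives
\[
\|V^+-\mu I\|_F\le C_3\epsilon_0,\qquad \|V^+-\mu F(x^{r+1})^{-1}\|_F\le C_3\epsilon_0\|\dx^r\|,
\]
where $C_3$ is independent of $r$ and of the small number $\epsilon_0$.

Assume inductively that $\|V_r-\mu I\|_F\le C_3\epsilon_0$. For small $\epsilon_0$ we get $(F(x^r),V_r)\in\mathcal N$ and $\bar s_r=1$. By \eqref{psi}, we also get $\nu(\psi(x^{r+1},V^+)-\psi_{\min})\le\frac14\|\dx^r\|^2$. As $g$ is affine, $\theta(x^{r+1})\le\gamma_r$. With $\rho=\rho_{r+1}\ge\|y^{r+1}\|$, relations \eqref{slope} and \eqref{upper} then give $\chi_\rho(x^{r+1})-\chi_\rho(x^r)\le-\frac34\|\dx^r\|^2+\rho\gamma_r$. Altogether,
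\[
\Phi_\rho(x^{r+1},V^+)-\Phi_\rho(x^r,V_r)\le-\tfrac12\|\dx^r\|^2+\alpha\nu\psi'+\rho\gamma_r\le-\alpha D_r+\rho\gamma_r.
\]
So $s_r=1$ and $V_{r+1}=V^+$, which completes the induction.
\end{proof}

\subsection{Nonincreasing schedules}
Let $T$ be the unit circle in $\R^2$, and take
\begin{equation}\label{disc}
f(x)=-3\|x\|^2,\qquad g(x,\tau)=\tau^\top x-1,\qquad F(x)=I+\epsilon\begin{pmatrix}x_1&x_2\\x_2&-x_1\end{pmatrix}.
\end{equation}
Then $\det F(x)=1-\epsilon^2\|x\|^2$, and
\[
x-\nabla\phi(x)=\Lambda(\|x\|)\frac{x}{\|x\|},\qquad \Lambda(b):=7b-\frac{2\mu\epsilon^2b}{1-\epsilon^2b^2}.
\]
Fix $\epsilon>0$ so small that Lemma~\ref{lem:unit} applies, $\phi$ is concave on $\{\|x\|\le2\}$, and $6b\le\Lambda(b)\le7b$ and $|\Lambda'(b)|\le8$ on $[0,2]$. The feasible set is the unit disc, and the origin is a Slater point.

We implement the exchange method by a \emph{grid rule}. It starts from $T_0=\emptyset$. In iteration $r$ of Algorithm~1, it first inspects the indices with angles in $(2\pi/N_r)\mathbb Z$, where $N_r:=\lceil1000/\sqrt{\gamma_r}\,\rceil$. It adds the most violated of them if that violation exceeds $\gamma_r$. Otherwise it inspects the rest of $T$.

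\begin{Thm}\label{thm:disc}
Let $\{\gamma_r\}$ be a nonincreasing schedule with $\gamma_0\le1$ and $\sum_r\sqrt{\gamma_r}=\infty$. For every $x^0$ in a dense $G_\delta$ subset of $\mathcal U:=\{0.9<\|x\|<1\}$, Algorithm~1 with the grid rule generates a run on \eqref{disc} that satisfies Assumptions~A and~B. The accumulation points of $\{x^r\}$ fill the unit circle.
\end{Thm}
\begin{proof}
We first compute one iteration. Let $x^r$ have norm $b_r\in(0.9,2]$ and angle $\omega_r\in\R$, and put $\eta_r=\pi/N_r$. The unconstrained subproblem leads to $x^r-\nabla\phi(x^r)$. The most violated grid index $\tau^r$ there has an angle $\zeta_r\in2\eta_r\mathbb Z$ nearest to $\omega_r$. With $d_r=\omega_r-\zeta_r$, its violation is $\Lambda(b_r)\cos d_r-1\in(1,14)$, so it is added.

The second subproblem projects onto the tangent line at $\tau^r$, with that violation as multiplier. The resulting point $x^{r+1}$ satisfies
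\begin{equation}\label{angle}
\omega_{r+1}=\zeta_r+\arctan\big(\Lambda(b_r)\sin d_r\big),\qquad b_{r+1}=\sec(\omega_{r+1}-\zeta_r).
\end{equation}
We have $\|x^{r+1}-\tau^r\|=\Lambda(b_r)|\sin d_r|\le14\eta_r\le\sqrt{\gamma_r}/20$. Hence $1\le b_{r+1}\le1+\gamma_r$, and the exchange method stops. Lemma~\ref{lem:unit} gives $s_r=1$. The iterates and multipliers are bounded, so Assumptions~A and~B hold. The algorithm does not stop at $x^0$, which is interior and has $\nabla\phi(x^0)\ne0$. If $d_r\ne0$, it does not stop at $x^{r+1}$ either, since that point is infeasible.

For a nonempty open arc $K\subset T$ and an integer $N$, let $\mathcal O(K,N)$ consist of the $x^0\in\mathcal U$ for which some $r\ge N$ satisfies
\[
\tau^r\in K\quad\text{and}\quad0<|d_i|<\eta_i\ \ (0\le i\le r).
\]
This set is open. We show that it is dense. Baire's theorem, applied to all $N$ and a countable base of arcs, then finishes the proof.

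Fix $b_0$ and let $\omega_0$ range over an open interval $J_0$. Call the intervals $(\zeta-\eta_r,\zeta+\eta_r)$ with $\zeta\in2\eta_r\mathbb Z$ the \emph{$r$-cells}. While $\zeta_0,\dots,\zeta_r$ are fixed, $b_r$ is a function of $\omega_r$ with $|b_r'|\le0.1$, by \eqref{angle}. Since $\Lambda(b_r)\ge5.4$ and $|d_r|\le\pi/1000$,
\begin{equation}\label{expand}
\frac{d\omega_{r+1}}{d\omega_r}=\frac{\Lambda(b_r)\cos d_r+\Lambda'(b_r)b_r'\sin d_r}{1+\Lambda(b_r)^2\sin^2d_r}\ge5.
\end{equation}
We define $J_{r+1}$ as the image of the intersection of $J_r$ with a suitably chosen $r$-cell.

If $J_r$ contains no whole $r$-cell, it meets at most two, and $|J_r|\le4\eta_0$. Choosing the longer intersection gives $|J_{r+1}|\ge\frac52|J_r|$. So some $J_r$ contains a whole cell, say with center $\zeta_r$. Choose that cell. By \eqref{angle} and \eqref{expand}, $J_{r+1}\supset(\zeta_r-5\eta_r,\zeta_r+5\eta_r)$. Since $\eta_{r+1}\le\eta_r$, this interval contains a whole $(r+1)$-cell whose center satisfies
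\[
\eta_r\le\zeta_{r+1}-\zeta_r\le3\eta_r.
\]
Continue in this way. As $\eta_r\to0$ and $\sum_r\eta_r=\infty$, we reach some $r\ge N$ with $\tau^r\in K$.

The angles $\omega_0$ that follow the chosen cells up to time $r$ form a nonempty open subinterval of $J_0$. By \eqref{expand}, only finitely many of them have $d_i=0$ for some $i\le r$. All the others give points of $\mathcal O(K,N)$.
\end{proof}

\subsection{A polynomial that amplifies errors}\label{sec:ratchet}
In the preceding example, an inexact step moves the iterate by $O(\sqrt{\gamma_r})$. We now construct a function on which two errors of size $O(\ell^k)$, together with many exact steps, produce a displacement of order $\ell^2$. Here $k\ge2$ is an arbitrary integer, and the constants in this subsection may depend on it. Producing drift by switching between potentials is the idea behind the flashing ratchet in physics \cite{Re}. Our potentials are three mutually tangent valleys of one polynomial.

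For $u=(v,a,w)\in\R^3$, let
\[
R_k(u):=6w^2(a^{2k}-w^2)^2+2a^{6k}-3a^{2k}(a^{2k}-w^2)^2+\tfrac12va^kw^3(5a^{2k}-3w^2).
\]
For $a>0$ this equals $a^{6k}U(w/a^k,v)$, where
\[
U(\xi,v):=6\xi^2(1-\xi^2)^2+2-3(1-\xi^2)^2+\tfrac12v(5\xi^3-3\xi^5).
\]
For $j\in\{-1,0,1\}$, direct calculation gives
\begin{equation}\label{Ujet}
\begin{gathered}
U(0,v)=-1,\qquad U(\pm1,v)=2\pm v,\qquad U_v(j,v)=j,\\
U_\xi(j,v)=0,\qquad U_{\xi\xi}(j,v)=24-15jv.
\end{gathered}
\end{equation}
For a small $\bar a\in(0,\frac12]$, define the valleys
\[
\mathcal V_j:=\{u\mid |v|\le1,\ 0<a\le\bar a,\ |w-ja^k|\le a^{k+1}\}.
\]
They lie in the box $\mathcal B:=[-1,1]\times[-\bar a,\bar a]^2$. Every monomial of $R_k$ has degree at least six in $(a,w)$, so we may assume that $\|\nabla^2R_k\|\le\frac12$ on $\mathcal B$.

\begin{Lem}\label{lem:valley}
Let $\bar a$ be sufficiently small, let $u\in\mathcal V_j$, and put $(v',a',w')=u-\nabla R_k(u)$. Then:
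\begin{enumerate}
\item $|a'-a|\le a/10$ and $|w'-j(a')^k|\le(a')^{k+1}$;
\item if $j=0$, then $a'-a\ge a^{6k-1}$ and $|v'-v|\le Ca^2(a'-a)$;
\item if $j=\pm1$, then $a-a'\ge a^{6k-1}$ and $\dfrac{a(a-a')}{48k}\le j(v-v')\le a(a-a')$.
\end{enumerate}
\end{Lem}
\begin{proof}
Put $\xi=w/a^k$ and $d=w-ja^k$, so that $|\xi-j|\le a$. By \eqref{Ujet},
\begin{align*}
v-v'&=a^{6k}U_v=a^{6k}\big(j+O(a)\big),\\
a-a'&=ka^{6k-1}(6U-\xi U_\xi)=6ka^{6k-1}\big(U(j,v)+O(a)\big),\\
w-w'&=a^{5k}U_\xi=\lambda a^{4k}d\quad\text{for some }\lambda\in[8,40].
\end{align*}
The last line uses the mean value theorem and $9\le U_{\xi\xi}(j,v)\le39$.

The first two lines give $|a'-a|\le a/10$ and item~2. For $j=\pm1$ we have $1\le U(j,v)\le3$. Hence
\[
3ka^{6k}\le a(a-a')\le24ka^{6k},\qquad \tfrac12a^{6k}\le j(v-v')\le2a^{6k},
\]
which gives item~3.

Finally, $(a')^k-a^k=O(a^{7k-2})$. Therefore
\[
|w'-j(a')^k|\le(1-\lambda a^{4k})|d|+Ca^{7k-2}\le a^{k+1}-8a^{5k+1}+Ca^{7k-2},
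\]
while $(a')^{k+1}\ge a^{k+1}-Ca^{7k-1}$. Since $7k-2>5k+1$, item~1 follows for small $\bar a$.
\end{proof}

Thus the middle valley carries the iterate away from the $v$-axis and hardly changes $v$. The outer valleys carry it back, and move $v$ in opposite directions.

\begin{Prop}\label{prop:cycle}
There is $\bar\ell>0$ with the following property. Let $\bar\ell\ge\ell_1\ge\ell_2\ge\cdots>0$, with $\ell_i\to0$ and $\sum_i\ell_i^2=\infty$. Then there is a sequence in $\mathcal V_{-1}\cup\mathcal V_0\cup\mathcal V_1$ of the form
\begin{equation}\label{gd}
u^{r+1}=u^r-\nabla R_k(u^r)+(0,0,e_r)
\end{equation}
that accumulates at every point of $[-\frac12,\frac12]\times\{(0,0)\}$. Its steps split into consecutive finite cycles $i=1,2,\dots$, each with at least four steps. In cycle $i$ we have $e_r=0$ except at two switching steps, where $|e_r|\le2(3\ell_i)^k$.
\end{Prop}
\begin{proof}
Take $3\bar\ell\le\bar a$ and $u^0=(0,\ell_1,0)$. Cycle $i$ starts at a point with $|v|\le\frac34$, $0<a\le\ell_i$ and $w=0$. Given a sign $j_i\in\{-1,1\}$, it has two phases.
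\begin{enumerate}
\item Take gradient steps until $a'\ge2\ell_i$ for the first time. In that last step, replace $w'$ by $j_i(a')^k$.
\item Take gradient steps until $a'\le\ell_{i+1}$ for the first time. In that last step, replace $w'$ by $0$.
\end{enumerate}
As long as $|v|\le1$, Lemma~\ref{lem:valley} keeps the first phase in $\mathcal V_0$ and the second in $\mathcal V_{j_i}$, with $0<a\le3\ell_i$. The total variation of $v$ is at most $C\ell_i^3$ in the first phase and at most $9\ell_i^2$ in the second. For small $\bar\ell$ their sum is at most $10\ell_i^2\le\frac14$. So $|v|\le1$ holds throughout the cycle.

By the same lemma, each phase is finite and has at least two steps. Each replacement changes $w'$ by at most $2(3\ell_i)^k$. Over the second phase,
\[
\sum a(a-a')\ge\tfrac12\sum\big(a^2-(a')^2\big)\ge\tfrac32\ell_i^2.
\]
For small $\bar\ell$, the whole cycle therefore moves $v$ in the direction $-j_i$ by at least
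\[
\frac{\ell_i^2}{32k}-C\ell_i^3\ge\frac{\ell_i^2}{64k}.
\]

Choose $j_i=-1$ until a cycle ends with $v\ge\frac12$. Then choose $j_i=1$ until a cycle ends with $v\le-\frac12$, and keep alternating. Every cycle ends with $|v|\le\frac34$, so the construction can be continued. Since $\sum_i\ell_i^2=\infty$, the direction is reversed infinitely often. The coordinates $a$ and $w$ and the increments of $v$ all tend to zero, which gives the stated accumulation points.
\end{proof}

\begin{Thm}\label{thm:grad}
Consider a bounded sequence $u^{r+1}=u^r-\nabla R(u^r)+e^r$ in $\R^n$ that lies in a convex set on which $\|\nabla^2R\|\le1$.
\begin{enumerate}
\item For $n=3$ and every $p>0$, there are a polynomial $R$ and such a sequence with $\sum_r\|e^r\|^p<\infty$ that does not converge. For $p=1$, the degree can be taken to be $18$.
\item For $n=2$, if $R$ is real analytic and $\sum_r\|e^r\|<\infty$, then every such sequence converges.
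\end{enumerate}
\end{Thm}
\begin{proof}
1. Apply Proposition~\ref{prop:cycle} with $\ell_i=\bar\ell/\sqrt i$ and $kp>2$. The degree of $R_k$ is $6k$, and $k=3$ works for $p=1$.

2. Taylor's theorem gives
\[
R(u^{r+1})\le R(u^r)-\tfrac12\|\nabla R(u^r)\|^2+\tfrac12\|e^r\|^2.
\]
Hence $R(u^r)$ has a limit $R_*$, the series $\sum_r\|\nabla R(u^r)\|^2$ converges, and the steps tend to zero. The accumulation set $\Omega$ is thus connected and consists of critical points with value $R_*$.

Suppose that $\Omega$ is not a point. Then it is uncountable, and $R$ is not constant. The zero set of $R-R_*$ is a locally finite union of points and analytic arcs \cite{BM}. Along each arc, the order of vanishing is constant except at isolated points. So near some $\bar u\in\Omega$ we can write $R-R_*=\pm P^q$, with $P$ analytic, $\nabla P\ne0$ and $q\ge2$.

By the flow box theorem, there is a smooth function $X$ with $\nabla X^\top\nabla P=0$ such that $(X,P)$ are coordinates centered at $\bar u$. For large $r$ and $u^r$ in a fixed small coordinate square,
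\[
|X(u^{r+1})-X(u^r)|\le C\big(\|\nabla R(u^r)\|^2+\|e^r\|\big),\qquad |P(u^r)|^{q-1}\le C\|\nabla R(u^r)\|.
\]
The first bound is summable, while the second bound and the steps tend to zero. So after a sufficiently late visit close to $\bar u$, the sequence stays in the square and both coordinates converge. This is a contradiction.
\end{proof}

\subsection{Rearranged schedules}
Algorithm~1 uses exact gradients, so the errors in \eqref{gd} must be produced by relaxing constraints. Let $x=(u,t)=(v,a,w,t)\in\R^4$ and $m=1$, and take
\begin{equation}\label{tri}
\begin{gathered}
f(x)=R_k(u)-t,\qquad F(x)\equiv1,\\
g(x,\tau)=t+\tau_1w-\tau_2,\qquad T=\{\tau\in\R^2\mid|\tau_1|\le\tau_2\le1\}.
\end{gathered}
\end{equation}
Assumption~C holds, and $(0,0,0,-1)$ is a Slater point. Whenever $|w|\le1$, we have $\max_{\tau\in T}g(x,\tau)=t$.

\begin{Thm}\label{thm:rearr}
Let a schedule satisfy $\sum_r\gamma_r^p=\infty$ for some $p>0$, and let $k\ge\max(2,2/p)$ be an integer. For some rearrangement of the schedule, Algorithm~1 has a run on \eqref{tri} that satisfies Assumptions~A and~B and whose primal iterates accumulate at every point of a segment of length one.
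\end{Thm}
\begin{proof}
List the terms of the schedule as $\gamma_1^*\ge\gamma_2^*\ge\cdots$. Choose $\ell_0\in(0,\bar\ell\,]$ with $16(3\ell_0)^k\le1$, and put
\[
\ell_i=\ell_0\min(1,\gamma^*_{3i})^{1/k}\qquad(i\ge1).
\]
Monotonicity and $2/k\le p$ give $\sum_i\ell_i^2=\infty$. Take $u^r=(v_r,a_r,w_r)$ and $e_r$ from Proposition~\ref{prop:cycle}.

Assign $\gamma^*_{3i-2}$ and $\gamma^*_{3i-1}$ to the two switching steps of cycle $i$. Assign $\gamma_3^*,\gamma_6^*,\dots$ to the infinitely many other steps. This is a rearrangement, which we again denote by $\{\gamma_r\}$. It satisfies $4|e_r|\le\min(\frac12,\gamma_r)$ for all $r$.

Put $t_0=0$, $x^r=(u^r,t_r)$, and
\[
t_{r+1}=4|e_r|,\qquad Y_r=1+t_r-t_{r+1},\qquad \tau^r_1=-\frac{e_r}{Y_r},\qquad \tau^r_2=t_{r+1}+\tau_1^rw_{r+1}.
\]
Then $\frac12\le Y_r\le\frac32$ and
\[
|\tau_1^r|\le2|e_r|\le\tau_2^r\le6|e_r|\le1,
\]
so $\tau^r\in T$. Let $y^{r+1}$ be the point mass of size $Y_r$ at $\tau^r$. By \eqref{gd} and these definitions,
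\[
\nabla f(x^r)+(x^{r+1}-x^r)+Y_r(0,0,\tau_1^r,1)=0,\qquad g(x^{r+1},\tau^r)=0,\qquad\theta(x^{r+1})=t_{r+1}\le\gamma_r.
\]
These are the conditions \eqref{sub} with $B=I$.

We have $\|x^r\|\le2$, and \eqref{upper} holds because $\|\nabla^2R_k\|\le\frac12$ on $\mathcal B$. By Lemma~\ref{lem:unit}, every unit step is accepted. The multipliers are bounded, and hence so is $\{\rho_r\}$. No iterate is a KKT point, since $\partial f/\partial a\ne0$ by Lemma~\ref{lem:valley} and no constraint involves $a$. Thus $\{x^r\}$ is the primal part of a run. It accumulates at every point of $[-\frac12,\frac12]\times\{(0,0,0)\}$.
\end{proof}

The indices in this proof are nearly the most violated ones. At the unconstrained trial point, the largest violation is $1+t_r$, and that of $\tau^r$ is $Y_r(1+(\tau_1^r)^2)\ge1+t_r-\gamma_r$. Whenever $\gamma_r<\frac12$, the exchange method started from $T_0=\emptyset$ may therefore select $\tau^r$, and it then returns the above step.

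We can now state the characterization announced in the introduction.

\begin{Thm}\label{thm:main}
Call a schedule safe if $\{x^r\}$ converges in every run of Algorithm~1 for which Assumptions~A--C hold.
\begin{enumerate}
\item A nonincreasing schedule is safe if and only if $\sum_r\sqrt{\gamma_r}<\infty$.
\item All rearrangements of a schedule are safe if and only if $\sum_r\gamma_r^p<\infty$ for every $p>0$.
\end{enumerate}
\end{Thm}
\begin{proof}
Sufficiency is Theorem~\ref{thm:conv}, since the second condition does not depend on the order of the terms. Necessity follows from Theorems~\ref{thm:disc} and~\ref{thm:rearr}. If $\gamma_0>1$ in item~1, take the sequence that Theorem~\ref{thm:disc} gives for $\{\gamma_r/\gamma_0\}$. Multiply $g$ by $\gamma_0$ and divide the multipliers by $\gamma_0$. Then \eqref{sub} holds with $\gamma_r$, and Lemma~\ref{lem:unit} applies again.
\end{proof}

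\section{Conclusion}\label{sec:end}
For analytic data, and under the assumptions of \cite{OF}, the primal and matrix iterates of the Okuno--Fukushima method converge. The geometric schedule can be replaced by any nonincreasing one with summable square roots, and by no other nonincreasing one. Without monotonicity, no single condition $\sum_r\gamma_r^p<\infty$ suffices.

Two questions remain open. We have not characterized the individual nonmonotone schedules that are safe. Also, our counterexamples restart the exchange method from the empty set and select indices that are only nearly most violated. We do not know whether warm starts, or an exact search for the most violated index, permit slower schedules.

\end{document}
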